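# Universality and Undecidability of Sums of Squares Relaxations by Power Substitution

Claude

*Autonomous unpublished manuscript*

**Summary.** A nonnegative polynomial which is not a sum of squares (SOS) may become one after a substitution $x_i\mapsto x_i^k$. For a fixed support with even exponents, the polynomials with this property form the union of Hildebrand's hierarchy of SOS relaxations. We determine which bounded sets occur as rational affine sections of such cones. They are exactly the bounded unions of computable increasing sequences of semidefinite representable sets with rational data. Six variables suffice, and the support can be chosen to depend only on the number of parameters of the section. As a consequence, there is a fixed support in six variables on which it is undecidable whether a nonnegative polynomial with integer coefficients becomes an SOS after some power substitution. The least exponent which works has no computable bound.

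## 1 Introduction

The usual way to strengthen the sums of squares (SOS) test for nonnegativity is to admit denominators. Hildebrand [1] proposed to change the exponents instead. Different supports can define the same cone of nonnegative polynomials in coefficient space, and their SOS cones form a hierarchy of inner approximations of that cone. For supports with even exponents, this hierarchy certifies a polynomial $p$ precisely if $p(x_1^k,\dots,x_n^k)$ is an SOS for some $k$. The basic question about the method is which polynomials have this property.

The known answers concern special classes. The hierarchy is exact at a finite step on the support of the Motzkin polynomial [1]. Reznick announced in [2], and proved with Powers in [3], that forms derived from the arithmetic-geometric inequality become SOS for all large $k$. He had considered the possibility that every nonnegative form behaves in this way, but found that the Horn form does not [3, Sect. 4]. Bodirsky, Kummer and Thom [4, Theorem 3.15] proved that the cone of nonnegative polynomials with a given support is semidefinite representable if and only if a single $k$ works for all its elements. Power substitutions thus govern the semidefinite representability of these cones. None of these results gives a test for an arbitrary individual polynomial, or a general bound on $k$.

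We show that neither exists, and deduce this from a structure theorem. Take any increasing sequence of semidefinite representable subsets of $\mathbf R^d$ whose rational data are generated by an algorithm, and suppose that its union $K$ is bounded. We construct a polynomial $p_\lambda$ in six variables, depending affinely on $\lambda\in\mathbf R^d$, such that

$$\lambda\in K\quad\Longleftrightarrow\quad p_\lambda(x_1^k,\dots,x_6^k)\ \text{ is an SOS for some } k .$$

Conversely, every set defined in this way by a rational affine family is the union of such a sequence. Hence every bounded computable hierarchy of inner semidefinite relaxations, including bounded parts of the hierarchy with denominators, has the same union as a section of Hildebrand's. In particular, every recursively enumerable set of integers can be defined by power substitutions in a quadratic family of nonnegative polynomials. In contrast, nonnegativity itself is decidable, and so is the SOS property for each single $k$ [5].

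Undecidability is known for positivity in other settings, such as graph densities [6], tensor products of free algebras [7], and symmetric functions in an unbounded number of variables [8]. Here the variables commute, and both their number and the support are fixed. A universality theorem of a similar kind, for closed convex sets and with entropy and rank cones in place of SOS cones, appears in [9]. Our proof uses the simulation of machines by piecewise affine maps of the plane from [10, 11]. These maps will act on the exponents of polynomials which an SOS decomposition is forced to contain.

The polynomials we construct have real zeros and large degree. We make no claim about positive definite forms, about deciding exactness of the hierarchy on a whole cone, or about minimality of the number six.

Sect. 2 fixes notation, and Sect. 3 relates power substitutions to the hierarchy in [1]. In Sect. 4 we express systems of conditions on unknown polynomials by the SOS property of one polynomial in six variables. In Sect. 5 we show that such systems can carry out computations. The main results, Theorems 1 and 2, are proved in Sect. 6. Undecidability and further examples follow in Sect. 7.

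## 2 Notation

For a finite set $\mathcal A\subset\mathbf N^n$, let $\mathcal L_{\mathcal A}$ be the space of real polynomials with support in $\mathcal A$. We call a support or a polynomial *even* if all exponents in it are even. We write $p^{[k]}(x)=p(x_1^k,\dots,x_n^k)$.

Let $R_k$ be the ring of real Laurent polynomials in $x_1^{1/k},x_2^{1/k},x_3^{1/k}$, and let $\hat R_k$ be the corresponding ring in six variables $x_1,\dots,x_6$. Put $R=\bigcup_kR_k$. An element $u=\sum_a u_ax^a$ of one of these rings is regarded as a function on the open positive orthant. Its support is $\{a\mid u_a\ne0\}$, its Newton polytope $N(u)$ is the convex hull of the support, and its norm is $\|u\|=\sum_a|u_a|$.

For vectors over a ring we write $\langle h,h'\rangle=\sum_ih_ih_i'$ and $|h|^2=\langle h,h\rangle$. An element is an *SOS in* a ring if it equals $|h|^2$ for a vector $h$ over that ring. If no ring is named, the ordinary polynomial ring is meant.

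A *box* is a product of compact intervals, possibly of length zero, with endpoints in $\frac15\mathbf Z$. For a box $D=\prod_{i=1}^3[\alpha_i,\beta_i]$ put

$$W_D=\prod_{i=1}^3\left(x_i^{2\alpha_i}+x_i^{2\beta_i}\right)\in R_5 .$$

## 3 Power substitutions

Define

$$\Sigma^k_{\mathcal A}=\{p\in\mathcal L_{\mathcal A}\mid p^{[k]}\text{ is an SOS}\},\qquad \Sigma^\infty_{\mathcal A}=\bigcup_{k\ge1}\Sigma^k_{\mathcal A}.$$

If $k$ divides $k'$, then $\Sigma^k_{\mathcal A}\subset\Sigma^{k'}_{\mathcal A}$. Hence $\Sigma^\infty_{\mathcal A}$ is a convex cone. For even $\mathcal A$ it consists of nonnegative polynomials.

**Lemma 1.** [12] *If $f=\sum_ih_i^2$, then $2N(h_i)\subset N(f)$ for all $i$.*

The lemma extends to rational and negative exponents, by a power substitution and multiplication with the square of a monomial. Thus a polynomial which is an SOS of Laurent polynomials is an SOS. Likewise, if $|h|^2$ does not involve some variable, or is homogeneous in a group of variables, then the same holds for $h$.

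**Lemma 2.** *Let $\mathcal A$ be even. Then $\Sigma^\infty_{\mathcal A}$, viewed in coefficient space, is the union of all SOS relaxations of the abstract cone $\mathcal P_{[\mathcal A]}$ in the sense of* [1, Definition 2].

*Proof.* By condition 3) of [1, Theorem 1], the supports $\mathcal A$ and $k\mathcal A$ are equivalent. So each $\Sigma^k_{\mathcal A}$ is one of the relaxations.

Conversely, let $\mathcal A'$ be equivalent to $\mathcal A$. By the same condition, the bijection $\mathcal A'\to\mathcal A$ is the restriction of an affine map $\alpha\mapsto\alpha M+2v$, which we may take to be rational. Suppose that the polynomial on $\mathcal A'$ with the same coefficients as $p\in\mathcal L_{\mathcal A}$ equals $|h|^2$. Replacing each exponent $\beta$ of $h$ by $\beta M+v$ represents $p$ as an SOS with rational exponents. Hence $p\in\Sigma^\infty_{\mathcal A}$. ∎

## 4 Systems and their reduction to one polynomial

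**Definition 1.** A *system* with parameter $\lambda\in\mathbf R^d$ and unknowns $u_1,\dots,u_r\in R$ is a finite list of conditions of the following types, with exactly one condition of type (S) for each unknown.

(S) The support of $u_l$ lies in a given box $D_l$.

(V) The function $f=g_0(\lambda)+\sum_lg_lu_l$ vanishes wherever $x^\gamma=1$. Here $g_0:\mathbf R^d\to\mathbf R$ is a rational affine function, the $g_l\in R_5$ have rational coefficients, and $\gamma\in\mathbf Z^3$ is zero or has an entry equal to 1.

(P) The binary form $u_ly^2+2u_{l'}yy'+u_{l''}y'^2$ is an SOS.

A *solution over $R_k$* is a solution with all $u_l\in R_k$, for which the forms in (P) are SOS in $R_k[y,y']$. It is *small* if $\|u_l\|\le1$ for all $l$.

For $\gamma=0$, condition (V) is simply a linear equation. The aim of this section is the following result.

**Proposition 1.** *For every system there is an affine map $\lambda\mapsto P_\lambda\in R_5[x_4,x_5,x_6]$ with rational coefficients such that the following hold for every multiple $k$ of 5.*

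*1) If $P_\lambda$ is an SOS in $\hat R_k$, then the system has a solution over $R_k$.*

*2) If $\lambda\in[-1,1]^d$ and the system has a small solution over $R_k$, then $P_\lambda$ is an SOS in $\hat R_{2k}$.*

Throughout the section $k$ is a multiple of 5. None of the constructions depends on $k$.

### 4.1 Uniform bounds

Write $f\sqsubseteq g$ if $g-f$ is an SOS in $R_{2k}$. We use three elementary facts.

First, $0\sqsubseteq f\sqsubseteq g$ and $0\sqsubseteq f'\sqsubseteq g'$ imply $ff'\sqsubseteq gg'$. Second, a Laurent polynomial in a single variable $\xi^{1/k}$ which is nonnegative for $\xi>0$ is an SOS of Laurent polynomials in $\xi^{1/2k}$. Third, Lagrange's identity gives, for real $c_i$,

$$\Big(\sum_ic_ig_i\Big)^2\sqsubseteq\Big(\sum_i|c_i|\Big)\sum_i|c_i|\,g_i^2. \tag{1}$$

**Lemma 3.** *1) If $u\in R_k$ has support in a box $D$ and $\|u\|\le1$, then $u^2\sqsubseteq W_D$.*

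*2) Let $\gamma$ be as in (V), and let $N$ be a positive integer. There is an $\Omega\in R_1$ with integer coefficients, depending only on $\gamma$ and $N$ and vanishing wherever $x^\gamma=1$, with the following property. If $f\in R_k$ vanishes wherever $x^\gamma=1$, has support in $[-N,N]^3$, and satisfies $\|f\|\le N$, then $f^2\sqsubseteq\Omega$.*

*Proof.* Let $a\in D\cap\frac1k\mathbf Z^3$. The second fact gives $x_i^{2a_i}\sqsubseteq x_i^{2\alpha_i}+x_i^{2\beta_i}$, and the first then gives $x^{2a}\sqsubseteq W_D$. Now 1) follows from (1).

In 2), take $\Omega=0$ if $\gamma=0$. Otherwise let $\gamma_i=1$ and put $\xi=x^\gamma$. The function $\sum_af_ax^{a-a_i\gamma}$ does not involve $x_i$, and agrees with $f$ where $\xi=1$. The equation $\xi=1$ can always be solved for $x_i$, so this function is zero. Hence

$$f=\sum_af_a\,x^{a-a_i\gamma}\,(\xi^{a_i}-1).$$

Both $\xi^{a_i}$ and 1 lie between $\xi^N$ and $\xi^{-N}$. By the second fact, $(\xi^{a_i}-1)^2\sqsubseteq(\xi^N-\xi^{-N})^2$. Choose a box $D$ with integer vertices which contains $a-a_i\gamma$ for all $a\in[-N,N]^3$. By (1) and the first fact, we can take $\Omega=N^2W_D(\xi^N-\xi^{-N})^2$. ∎

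### 4.2 Elimination of the unknowns

Fix a system and put $W_l=W_{D_l}$. Choose $N$ so large that each function $f$ in (V) has support in $[-N,N]^3$ and norm at most $N$, whenever $\lambda\in[-1,1]^d$ and the $u_l$ satisfy (S) and $\|u_l\|\le1$.

To each condition we assign a binary quadratic form in its own pair of variables.

- To (S) we assign $y_l^2+2u_ly_ly_l'+W_ly_l'^2$.
- To (V) we assign $y^2+2fyy'+\Omega y'^2$, with $\Omega$ from Lemma 3.
- To (P) we assign the form in that condition.

From now on let $y$ denote the vector of all these variables. The sum of the forms can be written as

$$Q=q_0(y)+\sum_{l=1}^ru_l\,q_l(y).$$

Here $q_0,\dots,q_r$ are quadratic forms over $R_5$ with rational coefficients. Only $q_0$ depends on $\lambda$, and it does so affinely. For $l\ge1$, the form $q_l$ is the sum of $2y_ly_l'$ and a form in the other variables. Introduce variables $c_1,\dots,c_r$ and put

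$$F_\lambda=(c_1\cdots c_r)^2\Big(q_0+\sum_{l=1}^r\big(W_lc_l^2+q_l^2c_l^{-2}\big)\Big)\in R_5[y,c]. \tag{2}$$

The unknowns do not occur in this polynomial.

**Lemma 4.** *1) If $F_\lambda$ is an SOS in $R_k[y,c]$, then the system has a solution over $R_k$.*

*2) If $\lambda\in[-1,1]^d$ and the system has a small solution over $R_k$, then $F_\lambda$ is an SOS in $R_{2k}[y,c]$.*

*Proof.* We begin with 2). By Lemma 3 and completion of squares, each of the binary forms is an SOS over $R_{2k}$. Hence so is $Q$. The expression in the large parentheses in (2) equals

$$Q+\sum_l\Big[\big(q_lc_l^{-1}-\tfrac12u_lc_l\big)^2+\big(W_l-\tfrac14u_l^2\big)c_l^2\Big],$$

and the claim follows because $u_l^2\sqsubseteq W_l$.

For 1), write the same expression as $|H|^2$, with $H$ a vector over $R_k[y,c^{\pm1}]$. The expression is homogeneous of degree 2 in $(y,c)$, so $H$ is homogeneous of degree 1. By Lemma 1, the exponents of $c$ in $H$ lie in the convex hull of the unit vectors and their negatives. The only integer points of this polytope are its vertices and the origin. Therefore

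$$H=H_0(y)+\sum_lA_lc_l+\sum_lB_l(y)c_l^{-1},$$

where $H_0$ is linear in $y$, the $A_l$ do not involve $y$, and the $B_l$ are quadratic in $y$. Comparing the coefficients of $c_l^{-2}$ and the terms free of $c$ gives

$$|B_l|^2=q_l^2,\qquad |H_0|^2+2\sum_l\langle A_l,B_l\rangle=q_0. \tag{3}$$

Fix $x>0$. Then $q_l$ is an indefinite real quadratic form, so it is square-free and its real zeros are Zariski dense in its complex zeros. By (3), each component of $B_l$ vanishes at these zeros and is hence a scalar multiple of $q_l$. The scalar is half the coefficient of $y_ly_l'$. Letting $x$ vary, we get $B_l=q_lB_l'$ with a vector $B_l'$ over $R_k$.

Put $u_l=-2\langle A_l,B_l'\rangle\in R_k$. Then (3) says that $Q=|H_0|^2$. Setting variables to zero shows that each of the binary forms is an SOS over $R_k$. This proves (P). The substitution $(y_l,y_l')=(-u_l,1)$ shows that $W_l-u_l^2$ is an SOS, and Lemma 1 gives (S). In the same way $\Omega-f^2$ is an SOS, which gives (V). ∎

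### 4.3 Reduction to six variables

The polynomial $F_\lambda$ has many auxiliary variables, and Lemma 4 requires them to occur with integer exponents. The next lemma removes both difficulties.

**Lemma 5.** *Let $m,\delta\ge1$. There is a rational linear map $\Theta$ from the polynomials of degree at most $2\delta$ in $y_1,\dots,y_m$ to $\mathbf R[x_4,x_5,x_6]$, whose $R$-linear extension has the following property. For every $k$ and every $F\in R_k[y]$ of degree at most $2\delta$, the following are equivalent.*

*1) $F$ is an SOS in $R_k[y]$.*

*2) $\Theta F$ is an SOS in $\hat R_k$.*

*Proof.* Consider the grid $\mathcal G=\{0,\dots,2\delta\}^m$, and let $\Lambda$ run through the axis-parallel lines which meet it. The linear function $\chi(y)=\sum_i(2\delta+1)^iy_i$ is injective on $\mathcal G$ and on each $\Lambda$. Let $\eta_\Lambda:\mathbf R\to\Lambda$ be the inverse of $\chi|_\Lambda$. Choose distinct integers $s_\Lambda$, and put

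$$\omega_\Lambda(s)=\prod_{\Lambda'\ne\Lambda}(s-s_{\Lambda'}),\qquad\rho_\Lambda(t)=\prod_{z\in\mathcal G\setminus\Lambda}(t-\chi(z))^2,$$

$$b(s,t)=\sum_\Lambda\omega_\Lambda(s)\,\rho_\Lambda(t)\,\big(1,\eta_\Lambda(t)\big)\in\mathbf Q[s,t]^{m+1}.$$

Let $\bar b$ be a vector of ternary forms of a common degree with $\bar b(s,t,1)=b(s,t)$. Let $\bar F(y_0,y)=y_0^{2\delta}F(y/y_0)$, and define

$$\Theta F=\bar F\big(\bar b(x_4-1,x_5-1,x_6-1)\big).$$

If $F$ is an SOS, then so are $\bar F$ and $\Theta F$. Thus 1) implies 2).

Assume 2). We first apply the classical argument with lowest order terms, used for instance in [13]. Substitute $x_{3+i}=1+w_i$, and expand the SOS decomposition in $R_k[[w_1,w_2,w_3]]$. The squares of the terms of lowest order cannot cancel, and $\bar F(\bar b(w))$ is homogeneous in $w$. It is therefore the sum of these squares. Setting $w_3=1$, we obtain

$$\bar F(b(s,t))=|H(s,t)|^2$$

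with a vector $H$ over $R_k[s,t]$.

We shall restrict this identity to lines, using the following observation. Let $h$ be a vector over $R_k[t]$ with $|h|^2=\pi^2g$, where $g\in R_k[t]$ and $\pi\in\mathbf R[t]$ is nonzero and has only real roots. Then $h=\pi h'$ with $|h'|^2=g$. Indeed, $h$ vanishes at each root of $\pi$, and the linear factors can be cancelled one at a time.

Let $z\in\mathcal G$. The number $\rho_\Lambda(\chi(z))$ is positive if $z\in\Lambda$, and zero otherwise. Hence

$$b(s,\chi(z))=\pi_z(s)\,(1,z),\qquad\pi_z(s)=\sum_{\Lambda\ni z}\rho_\Lambda(\chi(z))\,\omega_\Lambda(s).$$

The polynomial $\pi_z$ is the product of $\prod_{\Lambda\not\ni z}(s-s_\Lambda)$ and a polynomial of degree $m-1$. The latter alternates in sign at the $m$ points $s_\Lambda$ with $\Lambda\ni z$. So $\pi_z$ has only real roots, and the observation yields

$$H(s,\chi(z))=\pi_z(s)^\delta\,h(z),\qquad|h(z)|^2=F(z).$$

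By Lemma 1, the vector $h(z)$ does not involve $s$.

Next, $b(s_\Lambda,t)=\omega_\Lambda(s_\Lambda)\rho_\Lambda(t)\,(1,\eta_\Lambda(t))$. The observation now yields

$$H(s_\Lambda,t)=\big(\omega_\Lambda(s_\Lambda)\rho_\Lambda(t)\big)^\delta\,h_\Lambda(t),\qquad|h_\Lambda(t)|^2=F(\eta_\Lambda(t)).$$

In particular $\deg h_\Lambda\le\delta$. For $z\in\Lambda\cap\mathcal G$ we have $\pi_z(s_\Lambda)=\omega_\Lambda(s_\Lambda)\rho_\Lambda(\chi(z))\ne0$. Comparing the two formulas for $H$ gives $h(z)=h_\Lambda(\chi(z))$.

Extend $h$ from $\mathcal G$ to its interpolation polynomial, of degree at most $2\delta$ in each $y_i$. On every line $\Lambda$ it has degree at most $\delta$. So for $\nu>\delta$ the coefficient of $y_i^\nu$ vanishes on the grid in the remaining variables, and is therefore zero. It follows that $|h|^2-F$ has degree at most $2\delta$ in each variable. Since it vanishes on $\mathcal G$, it is zero. ∎

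*Proof of Proposition 1.* Apply Lemma 5 to the variables $(y,c)$ with $\delta=r+1$, and put $P_\lambda=\Theta F_\lambda$. Both assertions then follow from Lemma 4. ∎

## 5 Computation in the exponents

Unless stated otherwise, the unknowns in this section depend only on $x_1,x_2$ and have support in $[0,1]^2$. For an affine map $\phi$ of the plane put $\phi_*u=\sum_au_ax^{\phi(a)}$.

Call $\phi$ *elementary* if it fixes one coordinate and acts on the other by $a\mapsto\alpha a+\beta$, with $\alpha\in\{5,\frac15\}$ and $\beta\in\frac15\mathbf Z$. For such a map, the relation $v=\phi_*u$ can be included in a system. Suppose that $\phi$ acts on the first coordinate; the other case is symmetric. We add an unknown $g$ with support in $\{0\}\times[0,1]^2$ and the two conditions of type (V)

$$g-u=0\ \text{ where }x_3=x_1,\qquad x_1^\beta g-v=0\ \text{ where }x_3=x_1^\alpha. \tag{4}$$

The first says that $g=u(x_3,x_2)$. The second then says that $v=x_1^\beta u(x_1^\alpha,x_2)=\phi_*u$. Whenever $\phi_*u$ occurs below, the unknowns $g,v$ and the conditions (4) are understood to be added. Both new unknowns have norm $\|u\|$. We only apply this when $\phi$ maps the box of $u$ into $[0,1]^2$.

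### 5.1 Sequences

Put $\kappa_j=5^{-1}+\dots+5^{-j}$ and $\kappa_0=0$. In lowest terms, $\kappa_j$ has denominator $5^j$. We call $u\in R$ a *sequence* if it has the form

$$u=\sum_{j\ge1}u(j)\,x_1^{\kappa_j},$$

with finitely many nonzero terms. Put $I_0=\{0\}$, $I_1=[\frac15,\frac25]$ and $I_3=[\frac35,\frac45]$. The map $\psi(a_1,a_2)=(5a_1-1,\frac{a_2+1}5)$ is a composition of two elementary maps.

**Lemma 6.** *Let $u$ have support in $I_1\times\{0\}$. Then $u$ is a sequence if and only if there are $e$ and $e'$, with supports in $I_1\times[0,1]$ and $\{0\}\times[0,1]$ respectively, such that*

$$e+e'=\tfrac12(u+\psi_*e). \tag{5}$$

*In this case one can choose $e,e'$ of norm at most $\|u\|$.*

*Proof.* For $u=x_1^{\kappa_j}$, a solution is given by

$$e+e'=\sum_{t=0}^j2^{-t-1}x_1^{\kappa_{j-t}}x_2^{\kappa_t}.$$

For a general sequence, take linear combinations.

Conversely, assume (5), and let $(a,0)$ be in the support of $u$. The points $a^{(t)}=\psi^t(a,0)$ are distinct, since their second coordinates are $\kappa_t$. The support of $\psi_*e$ does not meet the line $a_2=0$, so $a^{(0)}$ is in the support of $e+e'$.

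Suppose that $a^{(t)}$ is in this support and has nonzero first coordinate. Then it is in the support of $e$. As $\psi$ is injective and $a^{(t+1)}$ is not in the support of $u$, equation (5) puts $a^{(t+1)}$ in the support of $e+e'$. This support is finite, so some $a^{(j)}$ has first coordinate zero. Hence $a=\kappa_j$, and $j\ge1$ because $a\in I_1$. ∎

A system can thus require an unknown to be a sequence.

### 5.2 Machines

A *machine* has two stacks, each holding a finite word in the digits 1 and 3. It has finitely many states, among them some final states and a non-final initial state $\sigma_0$. Each non-final state carries one instruction, which refers to a specified stack and is of one of two kinds.

- Push a specified digit, and pass to a specified state.
- Pop the top digit if there is one, and pass to one of three specified states, according to whether the stack was empty, began with 1, or began with 3.

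The input $j\ge1$ is given as the pair of words $(1^j,\emptyset)$. Two stacks can simulate the tape of a Turing machine [14], with tape symbols coded by blocks of digits. An output $(1^\mu,1^\nu)$ is produced by decoding the tape into the word $1^\nu31^\mu$ on the first stack, moving the leading ones to the second stack, and discarding the 3. Hence every computable rule which assigns to each $j$ one of finitely many final states and a pair $(1^\mu,1^\nu)$, $\mu,\nu\ge0$, is realized by a machine.

As in [10, 11], we represent a word $\epsilon_1\epsilon_2\dots\epsilon_l$, read from the top, by the number $\sum_i\epsilon_i5^{-i}$. Thus $1^j$ is represented by $\kappa_j$. The instructions become *transitions* $\tau$, each with a source state, a target state, a domain $D_\tau\subset[0,1]^2$, and an elementary map $\phi_\tau:D_\tau\to[0,1]^2$.

- Pushing $\epsilon$ on stack $i$ is one transition. Its domain is $[0,1]^2$, and its map is $a_i\mapsto(a_i+\epsilon)/5$.
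- Popping stack $i$ consists of three transitions, indexed by $\epsilon\in\{0,1,3\}$. Their domains are given by $a_i\in I_\epsilon$, and their maps by $a_i\mapsto5a_i-\epsilon$.

Transitions with the same source have disjoint domains. So they define a partial map $\Phi$ on the pairs $(\sigma,a)$, where $\sigma$ is a state and $a\in[0,1]^2$.

Let $u$ be a sequence and let $\theta\in\{\frac12,1\}$. For each transition introduce an unknown $e_\tau$ with support in $D_\tau$. Abbreviate

$$v_\sigma=[\sigma=\sigma_0]\,u+\sum_{\tau\text{ with target }\sigma}(\phi_\tau)_*e_\tau ,$$

where the bracket is 1 if $\sigma=\sigma_0$ and 0 otherwise. Impose the flow equations

$$\sum_{\tau\text{ with source }\sigma}e_\tau=\theta\,v_\sigma\qquad\text{for every non-final }\sigma. \tag{6}$$

We say that these conditions *run the machine on $u$ with factor $\theta$*. For final $\sigma$, we call $v_\sigma$ the *output at $\sigma$*.

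**Lemma 7.** *Suppose that on each input $j\ge1$ the machine halts after $T(j)$ steps, in the final state $\sigma(j)$ and with stacks represented by $a(j)\in[0,1]^2$. Let $u$ be a sequence.*

*1) Equations (6) have a solution in which every $e_\tau$ has norm at most $\|u\|$ if $\theta=\frac12$, and at most $\sum_jT(j)|u(j)|$ if $\theta=1$.*

*2) In every solution, the output at a final state $\sigma$ is*

$$v_\sigma=\sum_{j:\ \sigma(j)=\sigma}\theta^{T(j)}u(j)\,x^{a(j)}.$$

*Proof.* Start with all $e_\tau=0$. If step $t$ of the run on input $j$ applies the transition $\tau$ at the point $a$, add $\theta^tu(j)x^a$ to $e_\tau$. Do this for all $j$ and $t=1,\dots,T(j)$. The result satisfies (6), the bounds in 1), and the formula in 2).

By linearity it remains to show that all outputs vanish if $u=0$. Let $S$ be the finite set of pairs $(\sigma,a)$ such that $a$ is in the support of $v_\sigma$. If $(\sigma',a')\in S$, then $a'=\phi_\tau(a)$ for some transition $\tau$ with target $\sigma'$ and some $a$ in the support of $e_\tau$. Let $\sigma$ be the source of $\tau$. By (6) and the disjointness of the domains, $(\sigma,a)\in S$.

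Thus each element of $S$ has a preimage under $\Phi$ in $S$. Since $S$ is finite, $\Phi$ must be defined on all of $S$. So $S$ contains no pair with a final state. ∎

In the solutions constructed for Lemmas 6 and 7, all exponents lie in $5^{-s}\mathbf Z$. Here $s$ can be chosen to depend only on the machine and on an upper bound for the indices $j$ with $u(j)\ne0$.

## 6 Universality of the hierarchy

Fix $d\ge1$. A *pencil* is a linear matrix function $L(z)=\sum_{i=0}^mz_iL_i$, with $m\ge d$ and symmetric integer matrices $L_i$. It represents the possibly empty set

$$C(L)=\{(z_1,\dots,z_d)\mid z\in\mathbf R^{m+1},\ z_0=1,\ L(z)\succeq0\}.$$

These are the semidefinite representable subsets of $\mathbf R^d$ with rational data. We call $L$ *normalized* if it has $z_0\pm z_i$, $i=1,\dots,m$, among its diagonal blocks. Then $L(z)\succeq0$ implies $|z_i|\le z_0$ for all $i$. A sequence of pencils is *computable* if an algorithm produces its $j$-th member from $j$.

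The first theorem compares a given hierarchy with the hierarchy of power substitutions, level by level.

**Theorem 1.** *Let $L^1,L^2,\dots$ be a computable sequence of normalized pencils, and let $K_J$ be the convex hull of $C(L^1)\cup\dots\cup C(L^J)$. Then there are even polynomials $p_0,\dots,p_d\in\mathbf Z[x_1,\dots,x_6]$ such that $p_\lambda=p_0+\sum_i\lambda_ip_i$ has the following properties for every $J\ge1$.*

*1) If $p_\lambda^{[k]}$ is an SOS and $5^J$ does not divide $k$, then $\lambda\in K_J$.*

*2) There is a power $k$ of 5 such that $p_\lambda^{[k]}$ is an SOS for all $\lambda\in K_J$.*

*Proof.* Write $L^j(z)=\sum_{i=0}^{m_j}z_iL^j_i$. Place the pencils one after another on the diagonal of an infinite matrix, whose rows and columns are numbered $1,2,\dots$. We use this numbering for the entries $L^j_i(\mu,\mu')$.

Partition the positive integers into consecutive intervals $B_{j,i}$, ordered lexicographically, where $j\ge1$, $0\le i\le m_j$, and

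$$\#B_{j,i}=1+\sum_{\mu,\mu'}|L^j_i(\mu,\mu')|.$$

*The machines.* We use three machines, each of which halts on every input. Denote their running times by $T_1,T_2,T_3$.

The machine $M_1$ has one final state. On input $\nu$ it returns $(1^{\nu'},\emptyset)$, where $\nu'$ is the cyclic successor of $\nu$ in its interval.

The machine $M_2$ has final states labelled $0,\dots,d,+,-,*$. On the first element of $B_{j,i}$ it returns $(1^j,\emptyset)$, in state $i$ if $i\le d$ and in state $*$ otherwise. Among the other elements of $B_{j,i}$, exactly $|L^j_i(\mu,\mu')|$ lead to the result $(1^\mu,1^{\mu'})$. For these, the final state is the sign of $L^j_i(\mu,\mu')$.

The machine $M_3$ has one final state and returns its input. It does so slowly enough that

$$2^{T_3(j)}\ge\sum_{i=0}^{m_j}\ \sum_{\nu\in B_{j,i}}\big(T_1(\nu)+T_2(\nu)\big). \tag{7}$$

This can be arranged, because the machine can compute the right-hand side and count up to it.

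*The system.* The main unknowns are $w,\ell_0,\dots,\ell_d$ and $G,g_1,g_2$. The first $d+2$ are required to be sequences, by means of Lemma 6. The supports of $G,g_1,g_2$ are required to lie in $[0,1]^2\times\{0\}$, $[0,2]\times\{0\}\times\{0\}$ and $\{0\}\times[0,2]\times\{0\}$, respectively. We add the following conditions, with separate auxiliary unknowns for each run of a machine.

(a) Where $x_1=1$, we have $\ell_0=1$ and $\ell_i=\lambda_i$ for $i=1,\dots,d$.

(b) The output of $M_1$, run on $w$ with factor 1, equals $w$.

(c) The outputs of $M_2$, run on $w$ with factor 1, satisfy $v_+-v_-=G$. For $i=0,\dots,d$, its output $v_i$ equals the output of $M_3$, run on $\ell_i$ with factor $\frac12$.

(d) The form $g_1y^2+2Gyy'+g_2y'^2$ is an SOS, and $g_1+g_2-2G=0$ where $x_1=x_2$.

By Lemma 7, condition (b) says that $w(\nu)$ takes a constant value $z^j_i$ on each interval $B_{j,i}$. Condition (c) then says that

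$$z^j_i=2^{-T_3(j)}\ell_i(j)\quad(0\le i\le d),\qquad G=\sum_{\mu,\mu'}G_{\mu\mu'}\,x_1^{\kappa_\mu}x_2^{\kappa_{\mu'}}, \tag{8}$$

where $(G_{\mu\mu'})$ is the block diagonal matrix with blocks $L^j(z^j)$.

Let $P_\lambda$ be given by Proposition 1 for this system, and put

$$p_\lambda=c\,(x_1x_2x_3)^{2N}P_\lambda^{[10]}.$$

Here $c$ and $N$ are positive integers, independent of $\lambda$, which clear the denominators of the coefficients and the negative exponents. All exponents of $p_\lambda$ are even.

*Proof of 1).* If $p_\lambda^{[k]}$ is an SOS, then $P_\lambda$ is an SOS in $\hat R_{10k}$. So the system has a solution over $R_{10k}$.

By (d) there are vectors $h_1,h_2$ with $g_1=|h_1|^2$, $g_2=|h_2|^2$ and $G=\langle h_1,h_2\rangle$. By Lemma 1, each $h_i$ depends only on $x_i$. The second part of (d) says that $|h_1-h_2|^2=0$ where $x_1=x_2$. Hence $h_1$ and $h_2$ have the same coefficient vectors, and $(G_{\mu\mu'})$ is a Gram matrix of such vectors. Therefore $L^j(z^j)\succeq0$ for all $j$.

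By (8) and normalization, $|\ell_i(j)|\le\ell_0(j)$. Moreover, if $\ell_0(j)>0$, then $(\ell_1(j),\dots,\ell_d(j))/\ell_0(j)$ lies in $C(L^j)$. By (a), $\lambda$ is the convex combination of these points with weights $\ell_0(j)$.

If $\ell_0(j)\ne0$, then $\kappa_j\in\frac1{10k}\mathbf Z$, so $5^{j-1}$ divides $k$. This forces $j\le J$, and hence $\lambda\in K_J$.

*Proof of 2).* Let $\lambda\in K_J$. Then there are vectors $\zeta^j$ with $L^j(\zeta^j)\succeq0$, equal to zero for $j>J$, such that

$$\sum_j\zeta^j_0=1,\qquad\sum_j\zeta^j_i=\lambda_i\quad(i=1,\dots,d).$$

By normalization $|\zeta^j_i|\le\zeta^j_0$. In particular $\lambda\in[-1,1]^d$.

Put $\ell_i(j)=\zeta^j_i$ and $z^j=2^{-T_3(j)}\zeta^j$. Let $w(\nu)=z^j_i$ for $\nu\in B_{j,i}$. Define $G$ by (8), and put $g_1=G(x_1,x_1)$ and $g_2=G(x_2,x_2)$. Take the auxiliary unknowns from the proofs of Lemmas 6 and 7. Then (a), (b) and (c) hold.

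The matrix $(G_{\mu\mu'})$ is positive semidefinite and has finitely many nonzero entries. So $G=\langle h(x_1),h(x_2)\rangle$ for a vector $h(\xi)=\sum_\mu h_\mu\xi^{\kappa_\mu}$, where $\mu$ runs through the rows of the first $J$ blocks. This gives (d).

The solution is small. Indeed, $\|\ell_i\|\le1$, and (7) gives

$$\|w\|\le\sum_\nu\big(T_1(\nu)+T_2(\nu)\big)|w(\nu)|\le\sum_j\zeta^j_0=1.$$

By Lemmas 6 and 7, all auxiliary unknowns then have norm at most 1. The norms of $G,g_1,g_2$ are at most $\|w\|$.

Finally, this is a solution over $R_k$ for a power $k\ge5$ of 5 which depends only on $J$. By Proposition 1, $P_\lambda$ is an SOS in $\hat R_{2k}$. Hence $p_\lambda^{[k]}$ is an SOS of Laurent polynomials, and therefore an SOS. ∎

We can now characterize the bounded sections. An affine map into a polynomial ring is called *rational* if it sends $\mathbf Q^d$ to polynomials with rational coefficients.

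**Theorem 2.** *For every $d\ge1$ there is an even finite set $\mathcal A_d\subset\mathbf N^6$ such that, for every bounded set $K\subset\mathbf R^d$, the following are equivalent.*

*1) There is a computable sequence of pencils with $C(L^1)\subset C(L^2)\subset\cdots$ and $K=\bigcup_jC(L^j)$.*

*2) There are a finite set $\mathcal A\subset\mathbf N^n$, for some $n$, and a rational affine map $\lambda\mapsto p_\lambda\in\mathcal L_{\mathcal A}$ such that $K=\{\lambda\mid p_\lambda\in\Sigma^\infty_{\mathcal A}\}$.*

*3) There is an injective rational affine map $\lambda\mapsto p_\lambda\in\mathcal L_{\mathcal A_d}$ such that*

$$K=\{\lambda\mid p_\lambda\in\Sigma^\infty_{\mathcal A_d}\}=\{\lambda\mid p_\lambda\in\Sigma^k_{\mathcal A_d}\text{ for some odd }k\}.$$

*Proof.* The implication 3) ⇒ 2) is clear.

2) ⇒ 1): The sets $\{\lambda\mid p_\lambda\in\Sigma^{j!}_{\mathcal A}\}$ increase to $K$. The Gram matrix description of SOS polynomials provides a pencil for each of them, which can be computed from $j$.

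1) ⇒ 3): Fix an effective numbering $\nu=1,2,\dots$ of all algorithms. Let $K^\nu$ be the convex hull of the sets $C(L)\subset\mathbf R^d$, where $L$ runs through the normalized pencils printed by algorithm $\nu$. For each such $\nu$ and $L$, we can write down a normalized pencil for the set

$$\{(\nu^{-1},\nu^{-2})\}\times C(L)\subset\mathbf R^{d+2}.$$

By running all algorithms in parallel, we arrange these pencils in one computable sequence. Let $K^*$ be the convex hull of the sets they represent. Apply Theorem 1 to this sequence, and let $\mathcal A_d$ be the union of the supports of the resulting polynomials.

We obtain an affine map $p^*:\mathbf R^{d+2}\to\mathcal L_{\mathcal A_d}$ under which $K^*$ is the preimage both of $\Sigma^\infty_{\mathcal A_d}$ and of the union of the $\Sigma^k_{\mathcal A_d}$ with odd $k$. As $K^*$ is nonempty and bounded, $p^*$ is injective. Each point $(\nu^{-1},\nu^{-2})$ is an exposed point of the convex hull of the parabola $\{(\xi,\xi^2)\}$. Therefore

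$$(\nu^{-1},\nu^{-2},\lambda)\in K^*\quad\Longleftrightarrow\quad\lambda\in K^\nu.$$

So 3) holds for every $K^\nu$.

Now let $K$ satisfy 1). After a rational scaling we may assume $K\subset[-1,1]^d$. For each $j$ and each integer $N\ge1$, replace the variables $z_i$ with $i>d$ in $L^j$ by $Nz_i$, and append the blocks $z_0\pm z_i$ for all $i\ge1$. The resulting normalized pencils can be printed by an algorithm, and the sets they represent have union $K$. Since $K$ is convex, it equals $K^\nu$ for some $\nu$. ∎

## 7 Examples

Our main example is an analogue, for sums of squares, of the Diophantine representation of recursively enumerable sets [15].

**Theorem 3.** *For every recursively enumerable set $E$ of positive integers there are even polynomials $f_0,f_1,f_2\in\mathbf Z[x_1,\dots,x_6]$ with the following properties. For every integer $\nu\ge1$, the polynomial $f_0+\nu f_1+\nu^2f_2$ is nonnegative. It becomes an SOS after some power substitution if and only if $\nu\in E$, and in that case an odd exponent can be used.*

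*Proof.* Let $X$ be the set of rational numbers in $[0,1]$, with the numbers $1/\nu$, $\nu\notin E$, removed. This set is recursively enumerable and dense in $[0,1]$. Apply Theorem 1 with $d=2$ to normalized pencils for the singletons $\{(\xi,\xi^2)\}$, $\xi\in X$.

By strict convexity of the parabola, $p_{(\xi,\xi^2)}$ becomes an SOS after some power substitution if and only if $\xi\in X$. In that case a power of 5 works, and the polynomial is nonnegative. By continuity, $p_{(\xi,\xi^2)}$ is nonnegative for all $\xi\in[0,1]$. The polynomials $\nu^2p_{(1/\nu,1/\nu^2)}=p_2+\nu p_1+\nu^2p_0$ are therefore as required. ∎

**Corollary 1.** *There is an even finite set $\mathcal A\subset\mathbf N^6$ for which no algorithm decides whether a nonnegative polynomial $p\in\mathcal L_{\mathcal A}$ with integer coefficients lies in $\Sigma^\infty_{\mathcal A}$. For the polynomials which do, the least $k$ with $p\in\Sigma^k_{\mathcal A}$ is not bounded by any total computable function of the coefficients.*

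*Proof.* Take for $E$ the halting set, and for $\mathcal A$ the union of the supports of $f_0,f_1,f_2$. This gives the first assertion. For each $k$, membership in $\Sigma^k_{\mathcal A}$ is decidable by quantifier elimination [5]. A computable bound would thus contradict the first assertion. ∎

By Lemma 2, it is therefore undecidable whether a given nonnegative polynomial is certified at some step of the hierarchy in [1], even within a single abstract cone.

Next consider the hierarchy with denominators, with which [1] compares power substitutions. Fix any finite $\mathcal B\subset\mathbf N^n$. The sets of polynomials $f\in\mathcal L_{\mathcal B}$ with coefficients in $[-1,1]$ for which $(\sum_ix_i^2)^jf$ is an SOS satisfy condition 1) of Theorem 2. Hence there is a single affine map $f\mapsto p_f$ into the polynomials in six variables such that, for all $f$ with coefficients in $[-1,1]$,

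$$\Big(\sum_ix_i^2\Big)^jf\ \text{ is an SOS for some }j\quad\Longleftrightarrow\quad p_f^{[k]}\ \text{ is an SOS for some }k.$$

The limit of the bounds produced by the hierarchy for a conic program need not be computable. Let $\alpha_j\in[0,1]$ be a computable increasing sequence of rational numbers whose limit $\alpha$ is not a computable real number [16]. Theorem 1, applied to the intervals $[0,\alpha_j]$, gives integer polynomials $p_0,p_1$ in six variables with

$$\sup\{\lambda\mid(p_0+\lambda p_1)^{[k]}\text{ is an SOS for some }k\}=\alpha .$$

Finally, the exponents which work can be subject to arithmetic restrictions. In Theorem 1, let the first $J$ pencils represent the empty set and the others the origin. Then $p_0^{[k]}$ is an SOS for some $k$, but only for multiples of $5^J$. This contrasts with the forms treated in [3], for which every sufficiently large exponent works.
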